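\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{condition}{Condition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\lm}{\lambda_{\min}}
\newcommand{\eps}{\varepsilon}
\begin{document}
\title{Large deviations for Gaussian neural networks at the edge of chaos:\\ a sharp transition at depth $n^2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine up to which depth the large deviation principle for the output of a Gaussian fully connected network of width $n$ remains valid, and what replaces it afterwards. The results concern any finite number of inputs and a class of sigmoidal activations that includes $\tanh$, $\mathrm{erf}$ and $\arctan$. At the edge of chaos, the fixed-depth principle holds uniformly over the depths $L\le L_n$ if and only if $L_n=o(n^2)$. When $L/n^2\to\tau$, the rate function acquires a jump of explicit height $c_*\tau$. For larger depths, the outputs affected by the jump have large deviations with speed $L/n$. Away from the edge of chaos there is no such transition.
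\end{abstract}

\section{Introduction}

Before it is trained, a neural network is a random function, and the same function is the prior of Bayesian deep learning. For wide layers, its typical behavior is described by Gaussian limit theorems \cite{Hanin,Neal} and its atypical behavior by large deviation principles (LDPs). It is natural to ask how deep a network of a given width can be before these descriptions stop being accurate. In this paper we give an exact answer for large deviations.

We consider networks with activation $\sigma$, fixed input and output dimensions $n_0$ and $n_{\rm out}$, and $L$ hidden layers of width $n$:
$$Z^{(1)}(x)=b^{(1)}+W^{(1)}x,\qquad Z^{(\ell+1)}(x)=b^{(\ell+1)}+W^{(\ell+1)}\sigma(Z^{(\ell)}(x))\quad(1\le\ell\le L),$$
where $\sigma$ acts on each coordinate. All the parameters are independent centered Gaussian variables. The biases have variance $C_b\ge0$. The weights have variance $C_W/n_0$ in the first layer and $C_W/n$ in the others, with $C_W>0$. Given inputs $x_1,\dots,x_k$, we write $Z_{n,L}\in\R^{k\times n_{\rm out}}$ for the matrix with rows $Z^{(L+1)}(x_\alpha)$.

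Macci, Pacchiarotti and Torrisi \cite[Theorem 2.1]{MPT} proved that, for fixed $L$ and bounded continuous $\sigma$, the sequence $Z_{n,L}/\sqrt n$ satisfies an LDP with speed $n$ and a rate function $I_L$. Linearly growing activations are considered in \cite{Vogel}. Functional versions are given in \cite{ABH} and, for all Lipschitz activations, in \cite{MPPTT}; see also \cite{BDL,PTZ} for convolutional and Bayesian networks. In all these papers the depth is fixed, while in \cite{DMP} it tends to infinity after the width.

More is known on the typical behavior at large depth. At infinite width, the plane $(C_b,C_W)$ splits into an ordered and a chaotic phase, separated by a critical curve called the \emph{edge of chaos}, on which very deep networks are usually initialized \cite{Poole,Schoenholz}. At criticality, finite width affects the typical behavior when $L$ is of order $n$ \cite{HN,LNR,RYH}. In particular, Caesar \cite{Caesar} describes signal propagation at the edge of chaos by a random walk with a negative finite-width drift. Absorption for bias-free $\tanh$ chains is studied in \cite{Avelin}.

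We show that for large deviations the critical depth is $n^2$. Let $L_n\to\infty$, and let $\mathcal D$ be the set of outputs with equal rows (or $\{0\}$ if $C_b=0$). At the edge of chaos we obtain the following results.
\begin{itemize}
\item The sequence $Z_{n,L_n}/\sqrt n$ satisfies an LDP with speed $n$ if and only if $L_n/n^2$ has a limit $\tau\in[0,\infty]$. The rate function is $I_\infty+c_*\tau1_{\mathcal D^c}$, where $I_\infty$ is given by a quasipotential and $c_*>0$ is explicit. If $\tau=\infty$, events away from $\mathcal D$ have probability $\exp(-(c_*+o(1))L_n/n)$ (see Theorem \ref{th:critical}).
\item The LDP of \cite{MPT} is uniform over $L\le L_n$ if and only if $L_n=o(n^2)$ (see Corollary \ref{cor:uniform}).
\end{itemize}
To complete the picture, we show that the transition occurs neither in the other two phases (Theorem \ref{th:off}) nor for moderate deviations (Theorem \ref{th:MD}).

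The scale $n^2$ has a simple heuristic explanation. A random walk with drift $-1/n$ and variance of order $1/n$ per step stays near its starting point for $L$ steps with probability about $e^{-cL/n}$, which competes with $e^{-cn}$ when $L\asymp n^2$. The proofs use the quasipotential method \cite{FW,Kifer}, and the idea, due to Baxendale and Stroock \cite{BS}, of controlling nearby trajectories by moments of the linearized dynamics. Two further difficulties have to be overcome. First, all $k$ inputs must be kept apart at the price of a single pair. Second, the equilibrium of the covariance recursion is neutral and is a singular matrix, where the noise degenerates. The usual controllability argument then fails, and we replace it with a perturbation of optimal paths (Lemma \ref{lem:perturb}).

Section \ref{sec:main} contains the statements. Section \ref{sec:proofs} proves them, assuming two estimates at the edge of chaos. These are established in Sections \ref{sec:moments} and \ref{sec:apart}.

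\section{Main results: statements and remarks}\label{sec:main}

We work throughout under two conditions.

\begin{condition}\label{cond:sigma}
The function $\sigma$ is odd and real analytic, and $\sigma$ and each of its derivatives are bounded. Moreover $\sigma'(u)\ge ce^{-Cu^2}$ for some $c,C>0$, and $-\sigma''(u)/u$ is nonnegative and nonincreasing on $(0,\infty)$.
\end{condition}

Examples are $\tanh$, $\mathrm{erf}$, $\arctan$ and $u/\sqrt{1+u^2}$. The condition implies that $\sigma'''(0)<0$, that $\sigma'(u)$ and $\sigma(u)/u$ decrease strictly in $|u|$, and that $\sigma'(u)<\sigma(u)/u$ for $u\ne0$.

\begin{condition}\label{cond:inputs}
The inputs are distinct. If $C_b>0$, then $k\ge2$. If $C_b=0$, then $x_\alpha+x_\beta\neq0$ for all $\alpha,\beta$.
\end{condition}

Let $\one$ be the $k\times k$ matrix of ones and $g^{(0)}_{\alpha\beta}=C_b+C_W\langle x_\alpha,x_\beta\rangle/n_0$. Let $\K$ be the compact set of positive semidefinite $k\times k$ matrices with diagonal entries at most $\bar q:=1+C_b+C_W\|\sigma\|_\infty^2+\max_\alpha g^{(0)}_{\alpha\alpha}$. For $g\in\K$ we denote by $g^\#$ its square root and by $\gamma_g$ the centered Gaussian law with covariance $g$. We write $|\cdot|$ for the Euclidean norm of vectors and the operator norm of matrices, $\|\cdot\|$ for the Frobenius norm, and $B_\delta(g)$ for closed balls in $\K$. Put
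$$F(u)=C_b\one+C_W\sigma(u)\sigma(u)^\top\quad(u\in\R^k),\qquad \Phi(h)=\int F\,d\gamma_h,$$
$$J(g|h)=\sup_{\eta}\Big\{\langle\eta,g\rangle-\log\int e^{\langle\eta,F\rangle}d\gamma_h\Big\},\qquad S(g_0,\dots,g_m)=\sum_{\ell=1}^mJ(g_\ell|g_{\ell-1}).$$
We call $S$ the \emph{cost} of the path. The rate function of \cite{MPT} is
$$I_L(z)=\inf\{S(g^{(0)},g_1,\dots,g_L)+\|r\|^2/2:\ g_L^\#r=z\}.$$

For a standard Gaussian variable $N$, let
$$\varphi(q)=C_b+C_W\E[\sigma(\sqrt qN)^2],\qquad\chi(q)=C_W\E[\sigma'(\sqrt qN)^2].$$
Let $q_*$ be the largest fixed point of $\varphi$, and put $\kappa=\varphi'(q_*)$ and $\chi_*=\chi(q_*)$. The ordered phase, the edge of chaos and the chaotic phase are defined by $\chi_*<1$, $\chi_*=1$ and $\chi_*>1$, respectively. If $q_*=0$ we set $g_*=0$. Otherwise let
$$\mathcal R(\rho)=q_*^{-1}\big(C_b+C_W\E[\sigma(\sqrt{q_*}N_1)\sigma(\sqrt{q_*}N_2)]\big),$$
where $N_1,N_2$ are standard Gaussian with correlation $\rho$. Let $\rho_*$ be the smallest fixed point of $\mathcal R$ in $[0,1]$, and let $g_*$ have entries $q_*$ on the diagonal and $q_*\rho_*$ elsewhere. We define
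\begin{align*}
V(g)&=\lim_{\delta\downarrow0}\ \inf\{S(g_0,\dots,g_m):\ m\ge1,\ g_0\in B_\delta(g_*),\ g_m\in B_\delta(g)\},\\
I_\infty(z)&=\inf\{V(g)+\|r\|^2/2:\ g\in\K,\ g^\#r=z\}.
\end{align*}
The quasipotential $V$ is lower semicontinuous by construction.

Let $(e_\alpha)$ be the canonical basis of $\R^k$. We put $\mathcal E=\{e_\alpha-e_\beta:\alpha<\beta\}$ if $C_b>0$ and $\mathcal E=\{e_1,\dots,e_k\}$ if $C_b=0$, so that
$$\mathcal D=\{z\in\R^{k\times n_{\rm out}}:\ e^\top z=0\text{ for all }e\in\mathcal E\}.$$

Finally we define the constants for $\chi_*=1$. If $C_b=0$, let $a_*=-1$ and $b_*=2$. If $C_b>0$, take independent centered Gaussian variables $u,v$ with variances $q_*$ and $1$. Put $(\zeta_1,\zeta_2,\zeta_3)=C_W(\sigma(u)^2,\sigma(u)\sigma'(u)v,\sigma'(u)^2v^2)$ and, with all derivatives evaluated at $q_*$,
\begin{equation}\label{eq:ab}
\begin{aligned}
2a_*&=-\Var\zeta_3+\frac1{1-\kappa^2}\Big[\Big(\chi''-(\chi')^2+\frac{\chi'\varphi''}{1-\kappa}\Big)\Var\zeta_1+4\chi'\Var\zeta_2\Big],\\
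b_*&=\Var\Big(\zeta_3+\frac{\chi'}{1-\kappa}\zeta_1\Big).
\end{aligned}
\end{equation}
We shall see that $a_*<0<b_*$ (Lemma \ref{lem:sign}). We set
$$\theta_*=-a_*/b_*,\qquad c_*=a_*^2/(2b_*).$$

\begin{theorem}[Large deviations at the edge of chaos]\label{th:critical}
Assume Conditions \ref{cond:sigma} and \ref{cond:inputs}, let $\chi_*=1$ and let $L_n\to\infty$. Then $I_\infty$ is finite everywhere, and the following statements hold.
\begin{enumerate}
\item[(i)] If $L_n/n^2\to\tau\in[0,\infty]$, then $Z_{n,L_n}/\sqrt n$ satisfies the LDP with speed $n$ and good rate function
$$I^{(\tau)}(z)=\begin{cases}I_\infty(z)&\text{if }z\in\mathcal D,\\ I_\infty(z)+c_*\tau&\text{if }z\notin\mathcal D.\end{cases}$$
If $L_n/n^2$ has no limit in $[0,\infty]$, then no LDP with speed $n$ holds.
\item[(ii)] If $L_n/n^2\to\infty$, then for every Borel set $B$ with nonempty interior and positive distance from $\mathcal D$,
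$$\lim_{n\to\infty}\frac n{L_n}\log P(Z_{n,L_n}/\sqrt n\in B)=-c_*.$$
\end{enumerate}
\end{theorem}

\begin{theorem}[Large deviations in the other phases]\label{th:off}
Assume Conditions \ref{cond:sigma} and \ref{cond:inputs} and let $\chi_*\ne1$. For every sequence $L_n\to\infty$, the sequence $Z_{n,L_n}/\sqrt n$ satisfies the LDP with speed $n$ and good rate function $I_\infty$.
\end{theorem}

\begin{theorem}[Moderate deviations]\label{th:MD}
Assume Conditions \ref{cond:sigma} and \ref{cond:inputs}. Let $L_n\to\infty$, $a_n\to0$ and $na_n\to\infty$. In every phase, $\sqrt{a_n}Z_{n,L_n}$ satisfies the LDP with speed $1/a_n$ and good rate function $z\mapsto\inf\{\|r\|^2/2:g_*^\#r=z\}$.
\end{theorem}

For a bounded continuous function $f$ put
$$p_{n,L}(f)=\frac1n\log\E\big[e^{nf(Z_{n,L}/\sqrt n)}\big],\qquad p_L(f)=\sup_z\{f(z)-I_L(z)\}.$$
By the theorems of Varadhan and Bryc \cite{DZ}, the LDP of \cite{MPT} amounts to $p_{n,L}(f)\to p_L(f)$ for every $f$ and each fixed $L$.

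\begin{corollary}\label{cor:uniform}
Assume Conditions \ref{cond:sigma} and \ref{cond:inputs}. If $\chi_*=1$, then $\max_{L\le L_n}|p_{n,L}(f)-p_L(f)|\to0$ for every $f$ if and only if $L_n=o(n^2)$. If $\chi_*\ne1$, then $\sup_{L\ge1}|p_{n,L}(f)-p_L(f)|\to0$ for every $f$.
\end{corollary}

\begin{remark}
Without biases we have $c_*=1/4$ for every $\sigma$; this covers $\tanh$ with $C_W=1$. In general $a_*/n$ and $b_*/n$ are the drift and the variance of the logarithm of the squared distance between two nearby inputs. A random walk description with such coefficients appears in \cite{Caesar}, and we do not claim it. For $\tanh$ with $C_b=0.05$, formula \eqref{eq:ab} gives $a_*\approx-1.68$, the value reported there. We need a version that is accurate on exponentially rare events, and we prove it in Section \ref{sec:moments}.
\end{remark}

\begin{remark}
The function $I_\infty$ does not depend on the position of the inputs. Hence, if $\chi_*=1$ and $\tau<\infty$, the cost of separating the outputs at two inputs stays bounded as the inputs approach each other. This rules out exponential tightness in the uniform topology on a ball of inputs. So the functional LDP of \cite{MPPTT} has no analogue with a good rate function in this regime, however slowly $L_n$ diverges.
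\end{remark}

\begin{remark}
Condition \ref{cond:sigma} is stronger than the hypothesis of \cite{MPT}, and our hidden layers have equal widths. We use these restrictions to control the covariance recursion over long times. We make no claim for other activations, such as ReLU.
\end{remark}

\section{Proofs of the main results}\label{sec:proofs}

The letters $c,C$ denote positive constants, which may change from line to line and do not depend on $n$, on the depth or on the starting point. Estimates are meant for $n$ large. An event holds \emph{with overwhelming probability} (w.o.p.) if its probability is at least $1-e^{-cn}$.

\subsection{Preliminaries on large deviations}

Let $G_0=g^{(0)}$ and $G_\ell=n^{-1}\sum_jF\big((Z_j^{(\ell)}(x_\alpha))_\alpha\big)$. This is a Markov chain on $\K$: given $G_\ell=h$, the matrix $G_{\ell+1}$ is the average of $F(u_1),\dots,F(u_n)$, where the $u_j$ are independent with law $\gamma_h$. Moreover \cite[Lemma 3.3]{MPT}
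\begin{equation}\label{eq:rep}
Z_{n,L}\stackrel{\rm law}{=}G_L^\#\mathbf N,
\end{equation}
where $\mathbf N$ is an independent standard Gaussian matrix. By the contraction principle, an LDP for $G_{L_n}$ with speed $n$ and rate function $\widetilde V$ gives one for $Z_{n,L_n}/\sqrt n$, with good rate function
\begin{equation}\label{eq:contraction}
z\mapsto\inf\{\widetilde V(g)+\|r\|^2/2:\ g^\#r=z\}.
\end{equation}
Since $\K$ is compact, it suffices to prove the bounds for $G_{L_n}$ on small balls.

We write $P_h$ for the chain started at $h\in\K$. We realize it as a network whose first-layer neurons have law $\gamma_h$. The function $J$ is jointly lower semicontinuous and vanishes exactly when $g=\Phi(h)$. If $m$ is fixed and $h_n\to h$, then $(G_1,\dots,G_m)$ satisfies under $P_{h_n}$ the LDP with speed $n$ and rate function $S(h,\cdot)$. This follows from the G\"artner--Ellis theorem and \cite[Theorem 2.3]{Chaganty}, exactly as in \cite[Section 3.3]{MPT}. Arguing along convergent sequences of starting points, one obtains the following uniform versions.
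\begin{itemize}
\item[(U)] For closed $\mathcal C\subset\K^{m+1}$, we have $\limsup\frac1n\log\sup_hP_h((G_0,\dots,G_m)\in\mathcal C)\le-\inf_{\mathcal C}S$.
\item[(L)] If a path of $m$ steps and cost less than $s$ leads from $h$ into an open set $O$, then there is a neighborhood of $h$ on which $P_{h'}(G_m\in O)\ge e^{-sn}$ for all large $n$.
\end{itemize}

We denote relative entropy by $\Ent$. By Sanov's theorem and the contraction principle,
\begin{equation}\label{eq:sanov}
J(g|h)=\min\Big\{\Ent(\mu|\gamma_h):\ \int F\,d\mu=g\Big\}.
\end{equation}
We also use two standard consequences of the Donsker--Varadhan formula:
\begin{gather}
\Big|\int f\,d\mu-\int f\,d\gamma\Big|\le CK\big(\Ent(\mu|\gamma)^{1/2}+\Ent(\mu|\gamma)\big)\quad\text{if }\int e^{|f|/K}d\gamma\le2,\label{eq:DV}\\
\log P(E)\ge-(\Ent(Q|P)+\log2)/Q(E).\label{eq:change}
\end{gather}

\subsection{The covariance recursion}

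The first lemma is a uniform form of the phase portrait in \cite{Poole,Schoenholz}.

\begin{lemma}\label{lem:orbits}
If $q_*>0$, then $0<\kappa<1$. If $\chi_*\le1$, then $C_b>0$ or $q_*=0$; moreover $g_*=q_*\one$ and $\Phi^j\to g_*$ uniformly on $\K$. If $\chi_*>1$, then $g_*$ is positive definite, and for all $\lambda,\delta>0$ there is $M$ such that $|\Phi^M(g)-g_*|<\delta$ whenever $g,\Phi(g),\dots,\Phi^M(g)\succeq\lambda\Id$.
\end{lemma}

\begin{proof}
The map $\varphi$ is increasing and bounded, and $\varphi(q)/q$ is strictly decreasing. Hence $\varphi^j\to q_*$ uniformly on compact subsets of $(0,\bar q]$, and on $[0,\bar q]$ unless $C_b=0<q_*$. Also $q_*=0$ if and only if $C_b=0$ and $\chi(0)\le1$, and in that case the lemma follows.

Let $q_*>0$ and $u=\sqrt{q_*}N$. Then $0<q_*\kappa=C_W\E[u\sigma(u)\sigma'(u)]<C_W\E[\sigma(u)^2]\le q_*$. The Hermite expansion gives
\begin{equation}\label{eq:hermite}
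\mathcal R(\rho)=C_b/q_*+\sum_{j\text{ odd}}R_j\rho^j,\qquad R_j\ge0,\quad\mathcal R(1)=1,\quad\mathcal R'(1)=\chi_*,
\end{equation}
with $R_j>0$ for some $j\ge3$. So $\mathcal R$ is increasing on $[-1,1]$ and strictly convex on $[0,1]$, and $\mathcal R(\rho)>\rho$ on $(-1,0)$. Therefore $\rho_*<1$ if and only if $\chi_*>1$, and this is the case when $C_b=0$. Moreover $\mathcal R^j\to\rho_*$ uniformly on compact subsets of $(-1,1)$. If $\chi_*\le1$, then $\mathcal R(-1)>-1$ and the convergence is uniform on $[-1,1]$.

To conclude, iterate $\Phi$ until the diagonal is close to $q_*$. Then compare a fixed number of further steps with the orbit of the matrix that has the same correlations and diagonal $q_*$, using the uniform continuity of $\Phi$.
\end{proof}

For $e\in\mathcal E$ put $d_e(g)=e^\top ge$, and let $D(g)=\max_{e\in\mathcal E}d_e(g)$. We say that $g'$ is an \emph{$\eps$-successor} of $g$ if
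$$|g'_{\alpha\alpha}-\Phi(g)_{\alpha\alpha}|\le\eps\quad\text{and}\quad|d_e(g')-d_e(\Phi(g))|\le\eps\,d_e(g)\qquad\text{for all $\alpha$ and $e\in\mathcal E$}.$$
Note that
\begin{equation}\label{eq:lip}
0\le e^\top F(u)e\le\chi(0)\langle e,u\rangle^2\qquad(e\in\mathcal E).
\end{equation}
By \eqref{eq:sanov} and \eqref{eq:DV}, if $J=J(g'|g)<\infty$ then $g'$ is a $C(\sqrt J+J)$-successor of $g$. By Bernstein's inequality, for $\eps\le1$ the matrix $G_1$ is an $\eps$-successor of $G_0$ with probability at least $1-Ce^{-cn\eps^2}$.

\begin{lemma}\label{lem:energy}
Let $\chi_*\le1$. Put $r(g)^2=\sum_\alpha(g_{\alpha\alpha}-q_*)^2$ if $C_b>0$, and $r(g)=0$ if $C_b=0$. Then
\begin{equation}\label{eq:dist}
d_e(\Phi(g))\le\big(\chi_*-c\,d_e(g)+Cr(g)\big)d_e(g)\qquad(g\in\K,\ e\in\mathcal E).
\end{equation}
For $K$ large enough, the function $H=\sum_ed_e+Kr^2$ satisfies $c|g-g_*|^2\le H(g)\le C|g-g_*|$, and
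\begin{equation}\label{eq:energy}
H(g')\le H(g)-c|g-g_*|^2+C\eps^2\quad\text{for every $\eps$-successor $g'$ of $g$}.
\end{equation}
\end{lemma}

\begin{proof}
If $C_b=0$, then \eqref{eq:dist} holds because $\varphi(q)/q$ decreases strictly from $\chi_*$ and $\varphi''(0)=2C_W\sigma'(0)\sigma'''(0)<0$.

Let $C_b>0$ and $e=e_\alpha-e_\beta$. Write $g_{\alpha\alpha}=s^2$, $g_{\beta\beta}=t^2$ and $g_{\alpha\beta}=st\rho$, say with $0\le s\le t$. Then $d:=d_e(g)=(s-t)^2+2st(1-\rho)$. Differentiation in the correlation gives
$$d_e(\Phi(g))=C_W\E[(\sigma(sN)-\sigma(tN))^2]+2st\int_\rho^1C_W\E_x[\sigma'(sN_1)\sigma'(tN_2)]\,dx,$$
where $N_1,N_2$ have correlation $x$ under $\E_x$. The first term is at most $(s-t)^2C_W\E[N^2\sigma'(sN)^2]$. Since $N^2$ and $\sigma'(sN)^2$ are negatively correlated, this is at most $(s-t)^2\chi(s^2)\le(s-t)^2(\chi_*+Cr)$. The integrand is at most $\mathcal R'(x)+Cr$. By \eqref{eq:hermite} and the inequality $\rho^j-1+j(1-\rho)\ge(1-\rho)^2$ for $j\ge2$, we have $1-\mathcal R(\rho)\le\chi_*(1-\rho)-c(1-\rho)^2$. Hence
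$$d_e(\Phi(g))\le(\chi_*+Cr)d-c\,st(1-\rho)^2.$$
As $(s-t)^2\le\min(2r,d)$, we have $d^2\le Crd+Cst(1-\rho)^2$, and \eqref{eq:dist} follows.

The bounds on $H$ follow from $|g-g_*|\le C(D(g)+r(g))$ and the Lipschitz continuity of $H$. For an $\eps$-successor, \eqref{eq:dist} gives $d_e(g')\le d_e(g)-c\,d_e(g)^2+C(r(g)^2+\eps^2)$. If $C_b>0$, then $|\varphi(q)-q_*|\le(1-c)|q-q_*|$ on $[0,\bar q]$, so $r(g')^2\le(1-c)r(g)^2+C\eps^2$. This proves \eqref{eq:energy} for $K$ large.
\end{proof}

\begin{lemma}\label{lem:backward}
Let $\chi_*\le1$ and $V(g)<\infty$. There is a sequence $(g_j)_{j\ge0}$ in $\K$ with $g_0=g$, $\sum_jJ(g_j|g_{j+1})\le V(g)$ and $\sum_j|g_j-g_*|^2<\infty$. If $\chi_*<1$, then $D(g)=0$.
\end{lemma}

\begin{proof}
Take almost optimal paths in the definition of $V(g)$, with $\delta\to0$, and index them backwards. By compactness and lower semicontinuity, a subsequence converges to a path of cost at most $V(g)$. If the lengths stay bounded, the limit starts at $g_*$, and we extend it by the constant $g_*$. Now $g_j$ is an $\eps_j$-successor of $g_{j+1}$ with $\sum\eps_j^2<\infty$. Summing \eqref{eq:energy} gives $\sum|g_j-g_*|^2<\infty$.

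If $\chi_*<1$, then \eqref{eq:dist} gives $D(g_j)\le(1-c)D(g_{j+1})$ for large $j$. Since $D$ is bounded, $D(g_j)=0$ for large $j$. This property passes to successors.
\end{proof}

\subsection{The smallest eigenvalue}

Let $\Delta(g)$ be the minimum of $e^\top ge$ over the vectors $e=e_\alpha$ and $e=e_\alpha\pm e_\beta$ with $\alpha\ne\beta$. Condition \ref{cond:inputs} gives $\Delta(g^{(0)})>0$.

\begin{lemma}\label{lem:eig}
There are $\theta_0,p>0$ such that the following statements hold for $h\in\K$.
\begin{enumerate}
\item[(a)] If $h\succeq\lambda\Id$, $\lambda>0$ and $0<\eps\le1$, then $P_h\big(\lm(G_1)\ge\lambda(\min_\alpha\chi(h_{\alpha\alpha})-C\lambda-\eps)\big)\ge1-Ce^{-cn\eps^2}$.
\item[(b)] $\E_h[\lm(G_1)^{-\theta_0n}]\le C^n\lm(h)^{-\theta_0n}$. In particular $\lm(G_1)\ge c\lm(h)$ w.o.p.
\item[(c)] $P_h\big(\lm(G_1)\ge c\Delta(h)^p/n\big)\ge c\Delta(h)^p$.
\item[(d)] For every $R$ there is $\lambda>0$ with $P_{g^{(0)}}(\lm(G_1)<\lambda)\le e^{-Rn}$.
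\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $u_j=u_j'+\sqrt\lambda N_j$, with $u_j'\sim\gamma_{h-\lambda\Id}$ and $N_j\sim\gamma_{\Id}$ independent. Decompose the $n\times k$ matrix $(\sigma(u_{j\alpha}))$ as $U'+\sqrt\lambda\,\Xi$, where $U'$ is its conditional mean given $u'$. Given $u'$, the entries of $\Xi$ are independent, centered and bounded by $C(1+|N_{j\alpha}|)$. If $\Pi$ is the orthogonal projection on the column space of $U'$, then
$$G_1\succeq\frac{C_W\lambda}n\big(\Xi^\top\Xi-\Xi^\top\Pi\,\Xi\big).$$
Integration by parts gives $\E[\Xi_{j\alpha}N_{j\alpha}|u']=\E[\sigma'(u_{j\alpha})|u']$. Hence
$$C_W\E[\Xi_{j\alpha}^2]\ge C_W\E\big[\E[\sigma'(u_{j\alpha})|u']^2\big]\ge\chi(h_{\alpha\alpha})-C\lambda.$$
The rows of $\Xi$ are i.i.d.\ with uncorrelated entries, so Bernstein's inequality controls $\Xi^\top\Xi/n$. Since $\Pi$ has rank at most $k$, Hoeffding's inequality given $u'$ yields $P(|\Pi\,\Xi|^2>cn\eps)\le Ce^{-c'n\eps}$.

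For the other parts, split the neurons into $m=\lfloor n/k\rfloor$ groups of size $k$, and let $U_1,\dots,U_m$ be the corresponding i.i.d.\ $k\times k$ blocks of $(\sigma(u_{j\alpha}))$. If $s_i$ is the smallest singular value of $U_i$, then
\begin{equation}\label{eq:blocks}
\lm(G_1)\ge\frac{C_W}n\sum_{i=1}^ms_i^2.
\end{equation}

(b) Let $\lambda=\lm(h)>0$. As in \cite{RV}, we use that $\sqrt k\,s_1$ is at least the smallest distance of a column of $U_1$ from the span of the others. A unit normal to that span has a coordinate of modulus at least $k^{-1/2}$. So $P(s_1\le t\sqrt\lambda)$ is at most a sum of $k^2$ terms $P(|\sigma(u_{j\alpha})-y|\le kt\sqrt\lambda)$, where $y$ depends only on the other entries. Given these entries, $u_{j\alpha}$ is Gaussian with variance at least $\lambda$. Separating the event $|u_{j\alpha}|>K$ and using the lower bound on $\sigma'$, we bound each term by $2e^{-cK^2}+Cte^{CK^2}$. A suitable choice of $K$ gives $P(s_1\le t\sqrt\lambda)\le Ct^c$. Thus $s_1^2/\lambda$ has a uniformly bounded negative moment. We conclude by applying the inequality of arithmetic and geometric means in \eqref{eq:blocks}.

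(c) Write $h=y^\top y$, where $y$ has columns $y_\alpha\in\R^k$. Then $U_1=(\sigma(\langle N_j,y_\alpha\rangle))_{j,\alpha}$ in law. If $\Delta(h)>0$, the functions $v\mapsto\sigma(\langle v,y_\alpha\rangle)$ are linearly independent. Indeed, choose $v$ so that the numbers $|\langle v,y_\alpha\rangle|$ are distinct and nonzero. As $\sigma$ is not a polynomial, a linear relation with coefficients $c_\alpha$ gives $\sum_\alpha c_\alpha\langle v,y_\alpha\rangle^i=0$ for infinitely many $i$, which forces all $c_\alpha=0$. Hence $\det U_1$ is a nonzero analytic function of $(N_1,\dots,N_k)$.

Let $f(y)$ be the integral of $(\det U_1)^2$ over $(N_1,\dots,N_k)\in[-1,1]^{k^2}$. This function is real analytic and vanishes only where the Lipschitz function $\Delta(y^\top y)^{1/2}$ does. The \L ojasiewicz inequality \cite{BM} states that $|f(y)|\ge c\operatorname{dist}(y,f^{-1}(0))^{2p}$ on a given compact set, for some $c,p>0$. Therefore $\E[(\det U_1)^2]\ge c\Delta(h)^p$. The entries of $U_1$ are bounded, so $\det U_1$ is bounded and $s_1\ge c|\det U_1|$. The claim follows from \eqref{eq:blocks}.

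(d) By the proof of (c), $s_1>0$ almost surely. If $\lm(G_1)<\lambda$, at least half of the $s_i^2$ are below $C\lambda$. This has probability at most $2^mP(s_1^2<C\lambda)^{m/2}$.
\end{proof}

\subsection{Bounds common to all phases}

\begin{lemma}\label{lem:return}
Let $\delta,R>0$.
\begin{enumerate}
\item[(i)] There are $M,c$ such that $P(G_L\notin B_\delta(g_*))\le e^{-cn}$ for all $L\ge M$. If $\chi_*\le1$, this holds uniformly in the starting point.
\item[(ii)] There is $M$ such that $P(G_{L-m}\notin B_\delta(g_*)\text{ for all }1\le m\le M)\le e^{-Rn}$ for all $L>M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\chi_*\le1$. By Lemma \ref{lem:orbits} and lower semicontinuity, there are $M',c>0$ such that every path of $M'$ steps ending at distance at least $\delta$ from $g_*$ has cost at least $c$. A path of $jM'$ steps that stays at such a distance has cost at least $jc$. Both claims follow from (U).

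If $\chi_*>1$, the same argument applies to paths in $\{g\succeq\lambda\Id\}$. So it suffices to find, for every $R$, some $\lambda>0$ with
\begin{equation}\label{eq:tight}
\sup_{\ell\ge1}P(\lm(G_\ell)<\lambda)\le e^{-Rn}.
\end{equation}
Choose $\eps>0$ with $\chi(q_*+\eps)\ge1+3\eps$, and $M_0$ with $\varphi^{M_0}(\bar q)<q_*+\eps$. For each fixed $j\ge M_0$, the diagonal of $G_j$ is below $q_*+\eps$ w.o.p. Lemma \ref{lem:eig}(a) then gives $\lm(G_{j+1})\ge(1+\eps)\min(\lm(G_j),\lambda_0)$ w.o.p., for a small $\lambda_0>0$. By Lemma \ref{lem:eig}(b), the first $M_0$ steps lose only a constant factor. Hence, for some fixed $M$ and every starting point $h$, we have $\lm(G_M)\ge\min(2\lm(h),\lambda_0)$ w.o.p.

On the exceptional event we use the Cauchy--Schwarz inequality, Jensen's inequality and Lemma \ref{lem:eig}(b). For $\theta\le\theta_0/2$ we get
$$\E_h[\lm(G_M)^{-\theta n}]\le\big(2^{-\theta n}+e^{-cn}C^{\theta n}\big)\lm(h)^{-\theta n}+\lambda_0^{-\theta n}.$$
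For small $\theta$ the bracket is eventually below $1/2$. Iterating, we obtain $\sup_\ell\E_h[\lm(G_\ell)^{-\theta n}]\le C^n\lm(h)^{-\theta n}$. Now \eqref{eq:tight} follows from Lemma \ref{lem:eig}(d) and Markov's inequality.
\end{proof}

By Lemma \ref{lem:return}(ii),
\begin{equation}\label{eq:last}
P(G_L\in B_\delta(g))\le e^{-Rn}+\sum_{m=1}^MP\big(G_{L-m}\in B_\delta(g_*),\ G_L\in B_\delta(g)\big).
\end{equation}
The Markov property and (U) then give, in every phase and for every $L_n\to\infty$,
\begin{equation}\label{eq:upper}
\lim_{\delta\downarrow0}\limsup_{n\to\infty}\frac1n\log P(G_{L_n}\in B_\delta(g))\le-V(g).
\end{equation}

\begin{lemma}\label{lem:lower}
Assume that $\chi_*>1$ or $D(g)=0$. For every open $O\ni g$ and every $L_n\to\infty$, we have $\liminf\frac1n\log P(G_{L_n}\in O)\ge-V(g)$.
\end{lemma}

\begin{proof}
If $q_*=0$, then $g=g_*$ and we apply Lemma \ref{lem:return}(i). Let $q_*>0$, $V(g)<\infty$ and $\eps>0$, and let $B\subset O$ be a closed ball around $g$. There are paths of cost less than $V(g)+\eps$ that lead into the interior of $B$ from points $h$ arbitrarily close to $g_*$. If $\chi_*\le1$, we may take them among the multiples of $\one$. Indeed the map $h\mapsto h_{11}\one$ fixes $g_*$ and $g$, and it does not increase costs, by \eqref{eq:sanov} and the contraction of entropy under $u\mapsto(u_1,\dots,u_1)$.

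In both cases $d\gamma_h/d\gamma_{g_*}\to1$ in every $L^s(\gamma_{g_*})$ as $h\to g_*$. If $m$ is the length of the path, H\"older's inequality in the first layer gives
$$e^{-n(V(g)+\eps)}\le P_h(G_m\in B)\le P_{g_*}(G_m\in B)^{1-1/s}\,\|d\gamma_h/d\gamma_{g_*}\|^n_{L^s(\gamma_{g_*})}.$$
Take $s$ large and then $h$ close to $g_*$. By the fixed-depth upper bound, there is a path from $g_*$ into $B$ of cost less than $V(g)+2\eps$. We conclude by (L) and Lemma \ref{lem:return}(i), applied at time $L_n-m$.
\end{proof}

\subsection{Leaving the critical equilibrium}

In this subsection $\chi_*=1$. Then $g_*=q_*\one$ is singular, so that
\begin{equation}\label{eq:singular}
\lm(g)\le|g-g_*|.
\end{equation}
The density used in Lemma \ref{lem:lower} no longer exists for general $h$. We move paths into the interior of the cone by adding a small independent noise to each input. Put $\nu=1/q_*$ if $C_b>0$ and $\nu=0$ otherwise, and let
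$$T_\eta g=(1-\nu\eta)g+\eta\Id.$$

\begin{lemma}\label{lem:perturb}
Let $g,g'\in\K$ and $\eta>0$, and let $E$ be a symmetric matrix. If $\eps:=|g-g_*|+J(g'|g)^{1/2}+\eta+|E|$ is small enough, then $J(T_\eta g'+\eta E\,|\,T_\eta g)\le C\eps^2$.
\end{lemma}

\begin{proof}
Let $\mu$ attain the minimum in \eqref{eq:sanov} for $J(g'|g)$. By \eqref{eq:DV}, $\int|u|^2d\mu\le C$ and $|g'-g_*|\le C\eps$. For a symmetric matrix $\Sigma$ with $|\Sigma-\Id|\le1/2$, let $\mu_\Sigma$ be the image of $\mu\otimes\gamma_\Sigma$ under $(u,v)\mapsto\sqrt{1-\nu\eta}\,u+\sqrt\eta\,v$. This map sends $\gamma_g\otimes\gamma_{\Id}$ to $\gamma_{T_\eta g}$. Therefore
\begin{equation}\label{eq:entS}
\Ent(\mu_\Sigma|\gamma_{T_\eta g})\le J(g'|g)+C|\Sigma-\Id|^2.
\end{equation}
Let $\mathcal L_\Sigma=\frac12(\Sigma:\nabla^2-\nu\,u\cdot\nabla)$. Taylor's formula in $\eta$ gives $\int F\,d\mu_\Sigma=g'+\eta\int\mathcal L_\Sigma F\,d\mu+O(\eta^2)$. The function $\mathcal L_\Sigma F$ and its derivatives grow at most linearly. So we can replace $\mu$ by $\gamma_g$, using \eqref{eq:DV}, and then $\gamma_g$ by $\gamma_{g_*}$, with an error $O(\eps)$ in the integral.

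Integration by parts gives $\int\mathcal L_\Sigma F\,d\gamma_{g_*}=\Phi'(\Sigma-\nu g_*)$, where, because $\chi_*=1$,
$$\Phi'(X)_{\alpha\beta}:=\frac12\int X:\nabla^2F_{\alpha\beta}\,d\gamma_{g_*}=X_{\alpha\beta}+\frac{\kappa-1}2(X_{\alpha\alpha}+X_{\beta\beta}).$$
The linear map $\Phi'$ is invertible, since $\kappa>0$. It fixes $\Id-\nu g_*$: this matrix has zero diagonal if $C_b>0$, while $\kappa=1$ if $C_b=0$. On the other hand $T_\eta g'+\eta E=g'+\eta(\Id-\nu g_*)+O(\eta\eps)$. The equation $\int F\,d\mu_\Sigma=T_\eta g'+\eta E$ thus takes the form $\Phi'(\Sigma-\Id)=R(\Sigma)$, with $R$ continuous and $|R|\le C\eps$. By Brouwer's theorem it has a solution with $|\Sigma-\Id|\le C\eps$. Now use \eqref{eq:entS} and \eqref{eq:sanov}.
\end{proof}

Put $\K_{\delta,\lambda}=\{h\in B_\delta(g_*):h\succeq\lambda\Id\}$.

\begin{proposition}\label{prop:leave}
Let $V(g)<\infty$, let $O\ni g$ be open and let $\eps>0$. There is $\delta>0$ such that, for every $\lambda>0$, there is $m$ with $\inf_{h\in\K_{\delta,\lambda}}P_h(G_m\in O)\ge e^{-n(V(g)+\eps)}$ for large $n$.
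\end{proposition}

\begin{proof}
It suffices to obtain the exponent $V(g)+C\eps$ for small $\eps$. Take $(g_j)$ from Lemma \ref{lem:backward}, and $m_1\ge1$ with $\sum_{j\ge m_1}(J(g_j|g_{j+1})+|g_j-g_*|^2)\le\eps$. By (L), there is an open set $O_1\ni g_{m_1}$ from which $O$ is reached in $m_1$ steps with probability at least $e^{-n(V(g)+\eps)}$. Let $\delta=\eps$. By (L) and compactness, it remains to join every $h\in\K_{\delta,\lambda}$ to $O_1$ by a path of cost at most $C\eps$, whose length does not depend on $h$.

Since $\liminf_jj|g_j-g_*|^2=0$, we can choose $m_2>m_1$ such that $\eta:=\sqrt{\eps/m_2}$ satisfies
$$|g_{m_2}-g_*|\le\sqrt\eps\,\eta,\qquad\eta\le\eps,\qquad T_\eta g_{m_1}\in O_1.$$
By Lemma \ref{lem:perturb} with $E=0$, the path $T_\eta g_{m_2},\dots,T_\eta g_{m_1}$ has cost at most $C(\eps+m_2\eta^2)\le C\eps$.

We now join $h$ to $T_\eta g_{m_2}$. By \eqref{eq:singular} we may assume $\lambda\le\delta$. Then $h=T_\lambda h_0$ with $h_0\in B_{C\delta}(g_*)$. The orbit $h_i=\Phi^i(h_0)$ satisfies $\sum|h_i-g_*|^2\le C\eps$ by \eqref{eq:energy}. For $N$ large, define
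$$1/\eta_i=\min(i+1/\lambda,\ N-i+1/\eta)\qquad(0\le i\le N).$$
Then $\eta_0=\lambda$, $\eta_N=\eta$, $\sum\eta_i^2\le C\eps$ and $|\eta_{i+1}/\eta_i-1|\le\eta_{i+1}$. Consider the path
$$T_{\eta_0}h_0,\ T_{\eta_1}h_1,\ \dots,\ T_{\eta_{N-1}}h_{N-1},\ T_\eta g_{m_2}.$$
Lemma \ref{lem:perturb} applies to the step from $i$ to $i+1$, with $E=(\eta_{i+1}/\eta_i-1)(\Id-\nu h_{i+1})$. In the last step $E$ has the additional term $(1-\nu\eta)(g_{m_2}-h_N)/\eta_{N-1}$. By Lemma \ref{lem:orbits}, this term is $O(\sqrt\eps)$ for $N$ large, uniformly in $h$. The total cost is at most $C\eps$.
\end{proof}

\subsection{Proof of Theorem \ref{th:critical}}

The next two propositions are proved in Sections \ref{sec:moments} and \ref{sec:apart}, respectively.

\begin{proposition}\label{prop:merge}
Let $\chi_*=1$ and $\eps>0$. For $n$ large and all $N\ge1$, we have $\E[D(G_N)^{\theta_*}]\le C_\eps e^{-(c_*-\eps)N/n}$.
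\end{proposition}

\begin{proposition}\label{prop:survive}
Let $\chi_*=1$ and $\eps,\delta>0$. There is $\lambda>0$ such that, for every $\lambda_0>0$ and every sequence $N=N_n\to\infty$,
$$\inf_{h\succeq\lambda_0\Id}P_h(G_N\in\K_{\delta,\lambda})\ge e^{-\eps n-(c_*+\eps)N/n}\quad\text{for large }n.$$
\end{proposition}

Let $L_n/n^2\to\tau$. We show that $G_{L_n}$ satisfies the LDP with the lower semicontinuous rate function $\widetilde V$, equal to $V$ on $\{D=0\}$ and to $V+c_*\tau$ on $\{D>0\}$. At points with $D(g)=0$, the two bounds are \eqref{eq:upper} and Lemma \ref{lem:lower}.

Let $D(g)>0$, and take $\delta$ so small that $D\ge D(g)/2$ on $B_\delta(g)$. Let $R,M$ be as in \eqref{eq:last}. By \eqref{eq:lip}, each layer multiplies $d_e$ by at most $\chi(0)/n$ times a chi-square variable with $n$ degrees of freedom. So there is $\delta'>0$ such that $P(D(G_{L-m})<\delta',\,G_L\in B_\delta(g))\le e^{-Rn}$ for $m\le M$. The $m$-th summand in \eqref{eq:last} is therefore at most
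$$e^{-Rn}+P(D(G_{L-m})\ge\delta')\sup_{h\in B_\delta(g_*)}P_h(G_m\in B_\delta(g)).$$
Proposition \ref{prop:merge}, Markov's inequality and (U) give the upper bound with exponent $V(g)+c_*\tau$.

For the lower bound we may assume that $\tau$ and $V(g)$ are finite. Given $O\ni g$ and $\eps$, take $\delta$ from Proposition \ref{prop:leave}, then $\lambda$ from Proposition \ref{prop:survive}, and then $m$ from Proposition \ref{prop:leave}. We use Lemma \ref{lem:eig}(d) for the first layer, Proposition \ref{prop:survive} for the next $L_n-m-1$ layers, and Proposition \ref{prop:leave} for the last $m$. This gives
$$\liminf_{n\to\infty}\frac1n\log P(G_{L_n}\in O)\ge-V(g)-(c_*+\eps)\tau-2\eps.$$

Next we identify \eqref{eq:contraction} with $I^{(\tau)}$. If $z\notin\mathcal D$ and $z=g^\#r$, then $D(g)>0$, so the infimum is $I_\infty(z)+c_*\tau$. Let $z\in\mathcal D$. If $C_b=0$, then $z=0$ and both functions vanish. If $C_b>0$ and $z=g^\#r$, the common row $z_1$ of $z$ satisfies $|z_1|^2\le g_{11}\|r\|^2$. Hence $z=(g_{11}\one)^\#\tilde r$ for some $\tilde r$ with $\|\tilde r\|\le\|r\|$. Moreover $V(g_{11}\one)\le V(g)$, as in the proof of Lemma \ref{lem:lower}. So the infimum can be restricted to $\{D=0\}$, and it equals $I_\infty(z)$.

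Proposition \ref{prop:survive} and the upper bound, both with $L_n=n$, show that $V$ is finite at some positive definite matrix. Hence $I_\infty$ is finite everywhere, and the functions $I^{(\tau)}$ are pairwise distinct. The LDP also holds along subsequences, because a subsequence of depths can be completed to a sequence with the same limit $\tau$. The uniqueness of the rate function now gives the last claim of (i).

For the upper bound in (ii), note that $\max_{e\in\mathcal E}|e^\top z|\ge c$ on $B$, and that $\E|e^\top Z_{n,L}|^{2\theta_*}\le C\,\E[D(G_L)^{\theta_*}]$ by \eqref{eq:rep}. Then apply Proposition \ref{prop:merge}. For the lower bound, given $G_{L_n}\in\K_{\delta,\lambda}$, the event has conditional probability at least $e^{-Cn}$. Since $n=o(L_n/n)$, we conclude by Lemma \ref{lem:eig}(d) and Proposition \ref{prop:survive}.\qed

\subsection{Proofs of Theorems \ref{th:off} and \ref{th:MD} and of Corollary \ref{cor:uniform}}

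If $\chi_*\ne1$, then \eqref{eq:upper} and Lemma \ref{lem:lower} give the LDP for $G_{L_n}$ with rate function $V$. Indeed, when $\chi_*<1$ the lower bound is trivial on $\{D>0\}$, where $V=\infty$ by Lemma \ref{lem:backward}. This proves Theorem \ref{th:off}.

By Lemma \ref{lem:return}(i), $G_{L_n}$ satisfies the LDP with speed $1/a_n$ and a rate function that is infinite outside $g_*$. Theorem \ref{th:MD} follows from \eqref{eq:rep} by contraction, as in \cite{MPT}.

For the corollary, put $p_\infty(f)=\sup(f-I_\infty)$. By \cite{MPT}, there is an increasing sequence $n(L)\ge L$ with $p_{n(L),L}(f)-p_L(f)\to0$. Our theorems and Varadhan's lemma give $p_{n(L),L}(f)\to p_\infty(f)$. Hence $p_L(f)\to p_\infty(f)$. Now take any depths $L_n'$, with $L_n'=o(n^2)$ if $\chi_*=1$. Every subsequence has a further subsequence that is constant or tends to infinity. In both cases $p_{n,L_n'}(f)-p_{L_n'}(f)\to0$, which proves the uniform convergence.

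Conversely, let $\chi_*=1$ and $L_n\ge L_n':=\lfloor\tau n^2\rfloor$ infinitely often, for some $\tau>0$. Take $f$ vanishing on $\mathcal D$ with $f(z)>I_\infty(z)$ at some point. Then $p_{n,L_n'}(f)\to\max(0,p_\infty(f)-c_*\tau)<p_\infty(f)$, so the convergence is not uniform.\qed

\section{Moment estimates at the edge of chaos}\label{sec:moments}

From now on $\chi_*=1$. We describe an input at a hidden layer by its \emph{feature vector} $\xi=\sqrt{C_W/n}\,\sigma(Z^{(\ell)}(x))\in\R^n$, and we put $\tilde\xi=(\sqrt{C_b},\xi)\in\R^{n+1}$. Thus $G_\ell$ is the Gram matrix of $\tilde\xi_1,\dots,\tilde\xi_k$. The following layers act by the maps
$$\mathcal F_t(\xi)=\sqrt{C_W/n}\,\sigma(W_t\tilde\xi),$$
where the $W_t$ are independent standard Gaussian $n\times(n+1)$ matrices. A \emph{base point} is a vector $o_0$ with $C_b+|o_0|^2\le\bar q$ if $C_b>0$, and $o_0=0$ if $C_b=0$. We put $o_t=\mathcal F_t(o_{t-1})$, and we denote by $A_{s,t}$ the Jacobian of $\mathcal F_t\circ\dots\circ\mathcal F_{s+1}$ at $o_s$. Finally let
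$$\Lambda(\theta)=a_*\theta+b_*\theta^2/2=-c_*+b_*(\theta-\theta_*)^2/2.$$

\subsection{The sign of the drift}

\begin{lemma}\label{lem:sign}
If $C_b>0$, then $b_*>0$ and $a_*\le-C_b/q_*$.
\end{lemma}

\begin{proof}
Conditioning on $u$ shows that $b_*$ and $\Var\zeta_3$ are at least $2C_W^2\E[\sigma'(u)^4]\ge2$. For $u=\sqrt qN$ put
$$f_1(q)=-C_W\E[\sigma(u)\sigma''(u)]=\chi(q)-\varphi'(q),\qquad f_2(q)=-C_W\E[u\sigma'(u)\sigma''(u)]=-q\chi'(q).$$
Condition \ref{cond:sigma} gives $0\le f_2\le f_1$. It also shows that $f_1(q)/q$ is nonincreasing, so $qf_1'\le f_1$. For every $f\ge0$, the function $\sqrt q\,\E[f(\sqrt qN)]$ is nondecreasing; hence $f_2\le\chi/2$ and $qf_2'\ge-f_2/2$. Therefore
$$q^2\chi''=f_2-qf_2'\le\tfrac32f_2,\qquad-q\varphi''=f_2+qf_1'\le2f_1.$$
At $q=q_*$ we have $f_1=1-\kappa$. So the coefficient of $\Var\zeta_1$ in the square bracket of \eqref{eq:ab} is at most $7f_2/(2q_*^2)$. The Gaussian Poincar\'e inequality for even functions has constant $1/2$, and gives $\Var\zeta_1\le2q_*\Var\zeta_2$. The variables $\sigma(u)^2$ and $\sigma'(u)^2$ are negatively correlated, so $\Var\zeta_2\le q_*-C_b$. Altogether
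$$2a_*\le-2+\frac{3f_2}{f_1(2-f_1)}\Big(1-\frac{C_b}{q_*}\Big).$$
Since $f_2\le\min(f_1,1/2)$ and $0<f_1<1$, the first fraction is at most $2$.
\end{proof}

\subsection{The motion of two inputs}

Let $C_b>0$. Write two feature vectors as $o\pm\sqrt d\,a/2$ with $|a|=1$, and put $y=(q,p)=(C_b+|o|^2,\langle o,a\rangle)$. Then $0\le d\le4\bar q$, and $y$ lies in the compact convex set $\mathcal Y=\{C_b+p^2\le q\le\bar q\}$. Let $(u,v)$ be centered Gaussian with variances $q,1$ and covariance $p$, and put
$$\sigma_\pm=\sigma(u\pm\sqrt d\,v/2),\qquad s_1=\frac{\sigma_++\sigma_-}2,\qquad s_2=\frac{\sigma_+-\sigma_-}{\sqrt d},\qquad\zeta=C_W(s_1^2,s_1s_2,s_2^2).$$
If $Y$ is the average of $n$ independent copies of $\zeta$, the state at the next layer is
\begin{equation}\label{eq:pair}
y'=(C_b+Y_1,\ Y_2/\sqrt{Y_3}),\qquad d'=dY_3.
\end{equation}
For $d=0$ we set $s_2=\sigma'(u)v$. Then \eqref{eq:pair} describes a base point and a tangent vector, whose squared length is multiplied by $Y_3$.

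Let $\mu(y,d)$ and $\Sigma(y,d)$ be the mean and the covariance of $\zeta$. They are smooth in $y$, and $\mu_3\ge c$ by compactness. Since $s_1,s_2$ are even in $\sqrt d$, we have $\mu(y,d)=\mu(y,0)+d\,\dot\mu(y)+O(d^2)$ with $\dot\mu$ continuous, and $\Sigma(y,d)=\Sigma(y,0)+O(d)$.

For $d=0$, replacing $Y$ by its mean in \eqref{eq:pair} gives the smooth map
$$\Psi(q,p)=\Big(\varphi(q),\frac{p\,\varphi'(q)}{\sqrt{m(q,p)}}\Big),\qquad m(q,p):=\mu_3(y,0)=\chi(q)+2p^2\chi'(q),$$
of $\mathcal Y$ into itself. Since $\chi'\le0$, we have $m(q,p)\ge\chi(q)+2q\chi'(q)=C_W\E[u^2\sigma'(u)^2]/q$. The Cauchy--Schwarz inequality then yields $\varphi'(q)^2\le m(q,p)(\varphi(q)-C_b)/q$. So $\Psi$ contracts $|p|$ when $q$ is near $q_*$, and $\Psi^j\to y_*:=(q_*,0)$ uniformly.

The Jacobian of $\Psi$ at $y_*$ is $\kappa\Id$. By the chain rule and induction on the order, $\Psi^j-y_*$ and each of its derivatives tend to zero geometrically, uniformly on $\mathcal Y$. Hence, for smooth $f$, the function $\Gamma f=\sum_{j\ge0}(f\circ\Psi^j-f(y_*))$ is smooth and satisfies $\Gamma f-\Gamma f\circ\Psi=f-f(y_*)$. We put
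$$\psi=\Gamma\log m,\qquad\Theta(Y)=\log Y_3+\psi(C_b+Y_1,Y_2/\sqrt{Y_3}).$$
As $m(y_*)=1$, we have $\psi=\log m+\psi\circ\Psi$. It follows that
$$\Theta(\mu(y,d))=\psi(y)+\omega(y)d+O(d^2)$$
for a continuous function $\omega$.

We claim that $\omega(y_*)<0$. The state $y_d=(q_*-d/4,0)$ describes two inputs of variance $q_*$. Its noiseless image is therefore $y_{d'}$ with $d'=d\mu_3$. Here $\mu_3=1+O(d)$, and $\mu_3\le1-cd$ by \eqref{eq:dist}. So $\Theta(\mu(y_d,d))-\psi(y_d)\le-cd+O(d^2)$, which proves the claim.

Let $f$ be a polynomially bounded function on the convex set $\{Y_2^2\le Y_1Y_3,\ Y_1\le\bar q-C_b,\ Y_3>0\}$, with bounded derivatives up to order four within a fixed distance of $\mu$. The variables $\zeta$ have uniformly exponential tails, and the third and fourth central moments of $Y$ are $O(n^{-2})$. So Taylor's formula gives
\begin{equation}\label{eq:delta}
\E f(Y)=f(\mu)+\frac1{2n}\nabla^2f(\mu):\Sigma+O(n^{-2}).
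\end{equation}
We take $f=e^{\theta\Theta}$. Uniformly in $(y,d)$ and $\theta\in[0,2\theta_*]$, we obtain
\begin{equation}\label{eq:onestep}
\E\big[Y_3^\theta e^{\theta\psi(y')}\big]=e^{\theta\psi(y)}\Big(1+\theta\omega(y)d+\frac{\Lambda_\theta(y)}n+O\Big(d^2+\frac dn+\frac1{n^2}\Big)\Big),
\end{equation}
where $\Lambda_\theta=\frac\theta2\nabla^2\Theta:\Sigma+\frac{\theta^2}2\nabla\Theta^\top\Sigma\nabla\Theta$ is evaluated at $\mu(y,0)$ and $\Sigma(y,0)$.

The function $\psi$ is even in $p$. Differentiating $\psi=\log m+\psi\circ\Psi$ at $y_*$, we find
$$\psi_q=\frac{\chi'}{1-\kappa},\qquad\psi_{qq}=\frac{\chi''-(\chi')^2+\psi_q\varphi''}{1-\kappa^2},\qquad\psi_{pp}=\frac{4\chi'}{1-\kappa^2}.$$
At $\mu(y_*,0)$ we thus have $\nabla\Theta=(\psi_q,0,1)$ and $\nabla^2\Theta=\mathrm{diag}(\psi_{qq},\psi_{pp},-1)$. Comparison with \eqref{eq:ab} gives $\Lambda_\theta(y_*)=\Lambda(\theta)$.

\subsection{Proof of Proposition \ref{prop:merge}}

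If $nQ_n$ is chi-square with $n$ degrees of freedom, then
\begin{equation}\label{eq:chisq}
\E[Q_n^\theta]=1+\theta(\theta-1)/n+O(n^{-2})\qquad(0\le\theta\le1).
\end{equation}
For $C_b=0$ the proposition follows from \eqref{eq:lip} and \eqref{eq:chisq} with $\theta=\theta_*=1/2$.

Let $C_b>0$, and let $(y_\ell,d_\ell)_{\ell\ge1}$ be the chain \eqref{eq:pair} for a pair of inputs. Put $U_\ell=d_\ell^{\theta_*}e^{\theta_*\psi(y_\ell)}$. By \eqref{eq:onestep} and $\omega(y_*)<0$, there is a neighborhood $\mathcal N$ of $(y_*,0)$ on which one step multiplies the mean of $U_\ell$ by at most $e^{-(c_*-\eps)/n}$. Elsewhere the factor is bounded. Let $B$ be the number of times $\ell<N$ at which the chain is outside $\mathcal N$. Iterating, we get for some constant $K>1$
$$\E[U_NK^{-B}]\le Ce^{-(c_*-\eps)N/n}.$$

Along the noiseless chain, $(q,d)\to(q_*,0)$ uniformly, by Lemma \ref{lem:orbits}. Comparing a fixed number of further steps with $\Psi$, we see that also $p\to0$ uniformly. Hence there is $M$ such that, from any state, the random chain is in $\mathcal N$ after $M$ steps w.o.p. H\"older's inequality over the residue classes modulo $M$ gives $\E[K^{B/\eps}]\le K^{M/\eps}(1+K^{M/\eps}e^{-cn})^N$. As $U_N$ is bounded,
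$$\E[U_N]\le C\,\E[U_NK^{-B}]^{1-\eps}\,\E[K^{B/\eps}]^\eps\le C_\eps\exp\big(-(1-\eps)(c_*-\eps)N/n+C_\eps Ne^{-cn}\big).$$
Since $\eps$ is arbitrary, the proposition follows by summing over the pairs.\qed

\subsection{Confinement of the Jacobians}

From now on $w=n^{0.34}$.

\begin{lemma}\label{lem:confine}
Uniformly in the base point and in $0\le N\le2n^2$,
$$P\big(|A_{0,N}|\ge e^{-w},\ \text{and }|A_{s,t}|\le e^w\text{ for all }0\le s\le t\le N\big)\ge e^{-c_*N/n-w}.$$
\end{lemma}

\begin{proof}
Fix a unit vector $a$ and put $X_t=\log|A_{0,t}a|^2$. We first show that, uniformly in $a$ and in the base point,
\begin{equation}\label{eq:moments}
C^{-1}\le e^{-\Lambda(\theta)t/n}\,\E[e^{\theta X_t}]\le C\qquad(0\le\theta\le2\theta_*,\ t\le2n^2).
\end{equation}
If $C_b=0$, this follows from \eqref{eq:chisq}. If $C_b>0$, put $h=e^{\theta\psi}(1+\Gamma\Lambda_\theta/n)$. By \eqref{eq:delta} and \eqref{eq:onestep} with $d=0$,
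\begin{align*}
\E[Y_3^\theta h(y')]&=e^{\theta\psi(y)}\Big(1+\frac{\Lambda_\theta(y)+\Gamma\Lambda_\theta(\Psi(y))}n+O(n^{-2})\Big)\\
&=h(y)\Big(1+\frac{\Lambda(\theta)}n+O(n^{-2})\Big).
\end{align*}
Since $c\le h\le C$, iteration gives \eqref{eq:moments}.

Put $\mathcal M_t=e^{\theta_*X_t+c_*t/n}$, $t_0=\lfloor n^{5/3}\rfloor$ and $w_0=3n^{1/3}\log n=o(w)$. By \eqref{eq:moments}, for each fixed $s\in\R$ and large $n$, the mean $\E[\mathcal M_t\exp(sX_t/n^{1/3})]$ is within a factor $C$ of $\exp(b_*s^2t/(2n^{5/3}))$, and $C$ does not depend on $s$. We draw two consequences.

First, take $s=\pm1$. For $j\le t\le t_0$, the Markov property and Markov's inequality give $\E[\mathcal M_t;|X_j|>w_0]\le Cn^{-3}$. Hence $\E[\mathcal M_t;\max_{j\le t}|X_j|>w_0]=o(1)$.

Second, choose $s>0$ so large that $\E[\mathcal M_{t_0}\exp(\pm sX_{t_0}/n^{1/3})]\ge2\E[\mathcal M_{t_0}]$. At least half of this mean comes from the event $\{\pm X_{t_0}\ge0\}$. The Cauchy--Schwarz inequality gives $\E[\mathcal M_{t_0};\pm X_{t_0}\ge0]\ge c$.

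Now split $[0,N]$ into $O(n^{1/3})$ blocks of length $t_0$ and a shorter last block. In each block we require that $X$ moves by at most $w_0$ from its initial value. In each full block we also require that the total increment is nonpositive if the initial value is positive, and nonnegative otherwise. These requirements imply the event $E=\{\max_{t\le N}|X_t|\le2w_0\}$. Hence $\E[\mathcal M_N;E]\ge e^{-Cn^{1/3}}$, and so
$$P(E)\ge e^{-c_*N/n-o(w)}.$$
On $E\cap\{|A_{s,t}|>e^w\}$, the variable $e^{\theta_*X_s}|A_{s,t}|^{2\theta_*}e^{\theta_*(X_N-X_t)}$ is at least $e^{2\theta_*w-o(w)}$. The norm of $A_{s,t}$ is at most $\sqrt n$ times the largest norm of a column. So \eqref{eq:moments}, applied on $[t,N]$, $[s,t]$ and $[0,s]$ in this order, bounds the mean of this variable by $Cn^{1+\theta_*}e^{-c_*N/n}$. The union of these events over $s,t$ therefore has probability $o(P(E))$, and the lemma follows.
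\end{proof}

\section{Keeping all the inputs apart}\label{sec:apart}

In this section we prove Proposition \ref{prop:survive}. We first shrink the configuration of the inputs until the network acts on it almost linearly. The event of Lemma \ref{lem:confine} then keeps all the pairs apart at once. Finally we restore full rank and enlarge the configuration again. Only the middle stage has a cost that is not negligible.

\subsection{Changing the scale}

We use a controlled chain, with law $Q$, in which $G_{j+1}$ is generated from a modified matrix $\widehat G_j$ that depends on the past. If $(1-t_j)G_j\preceq\widehat G_j\preceq(1+t_j)G_j$ with $t_j\le1/2$, the chain rule for entropy gives
\begin{equation}\label{eq:control}
\Ent(Q|P)\le Cn\,\E_Q\sum_jt_j^2.
\end{equation}
Put $\eps_n=n^{-0.48}$. We call a step \emph{regular} if $G_{j+1}$ is an $\eps_n$-successor of $\widehat G_j$ and
\begin{equation}\label{eq:regular}
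\lm(G_{j+1})\ge\lm(\widehat G_j)\big(1-C_0(|\widehat G_j-g_*|+\eps_n)\big).
\end{equation}
By Lemma \ref{lem:eig}(a) and \eqref{eq:singular}, for a suitable $C_0$ a step fails to be regular with $Q$-probability at most $C\exp(-cn^{0.04})$. We switch off the control after the first irregular step.

By Lemmas \ref{lem:return}(i) and \ref{lem:eig}(b), a fixed number of uncontrolled steps makes $H$ smaller than any given constant w.o.p., while $\lm$ loses only a constant factor. In the next two proofs we make these steps first and then restart the clock.

\begin{lemma}\label{lem:down}
Let $T=\lfloor n^{0.8}\rfloor$ and $\lambda_0>0$. Uniformly in $h\succeq\lambda_0\Id$,
$$P_h\big(D(G_T)\le e^{-14w},\ \lm(G_T)\ge e^{-16w}\big)\ge e^{-o(n)}.$$
\end{lemma}

\begin{proof}
Take $\widehat G_j=(1-s)G_j+sg_*$ with $s=15w/T$. Since $G_j\succeq C_b\one$, and $g_*=0$ when $C_b=0$, we have $g_*\preceq CG_j$. So \eqref{eq:control} gives $\Ent(Q|P)\le CnTs^2=o(n)$.

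Suppose that all the steps are regular, and put $x_j=|\widehat G_j-g_*|$ and $H_j=H(\widehat G_j)$. The control does not increase $H$. By \eqref{eq:energy}, $H_{j+1}\le H_j-cx_j^2+C\eps_n^2$, and so $x_j$ stays small. Since $H_j\le Cx_j$ and $x^2/(x+\eps)\ge x-\eps$, we also get
$$\log(H_{j+1}+\eps_n)-\log(H_j+\eps_n)\le-cx_j+C\eps_n.$$
Hence $\sum_j(x_j+\eps_n)\le C(\log n+T\eps_n)=o(w)$. By \eqref{eq:dist} and \eqref{eq:regular}, step $j$ multiplies $D$ by at most $(1-s)(1+C(x_j+\eps_n))$, and $\lm$ by at least $(1-s)(1-C_0(x_j+\eps_n))$. Both products equal $e^{-15w+o(w)}$. We conclude by \eqref{eq:change}.
\end{proof}

\begin{lemma}\label{lem:up}
For all $\eps,\delta>0$ there is $\lambda>0$ with the following property. If $T\to\infty$, $T\le n^{0.9}$ and $(\log\lm(h_n))^2=o(T)$, then $P_{h_n}(G_T\in\K_{\delta,\lambda})\ge e^{-\eps n}$ for large $n$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:return}(i), it suffices to show that $P_{h_n}(G_T\succeq\lambda\Id)\ge e^{-C\lambda n}$ for small $\lambda$, with $C$ independent of $\lambda$. After the preliminary steps we have $H(G_0)\le\lambda$ and $G_0\succeq\mu\Id$, where $\mu\le1$ and $(\log\mu)^2=o(T)$. Put
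$$\lambda_j=\frac{\mu^{1-j/T}}{T-j+1/\lambda},\qquad s_j=\frac{\lambda_{j+1}}{\lambda_j}-1\ge0.$$
Then $\lambda_0\le\mu$, $\lambda_T=\lambda$ and $\sum_{j<T}(\lambda_j^2+s_j^2+\eps_n^2)\le C\lambda$ for large $n$. We use the control
$$\widehat G_j=G_j+t_j\lambda_j\Id,\qquad t_j=s_j+3C_0(x_j+\eps_n),\qquad x_j=|G_j-g_*|.$$
We claim that, as long as the steps are regular, $G_j\succeq\lambda_j\Id$ and
\begin{equation}\label{eq:induction}
H(G_j)+c\sum_{i<j}x_i^2\le\lambda+C\sum_{i<j}(\lambda_i^2+s_i^2+\eps_n^2).
\end{equation}
Assume this at time $j$. Then $t_j\le C\sqrt\lambda\le1/2$. Moreover $\lambda_j\le x_j$ by \eqref{eq:singular}, so that $x_j/2\le|\widehat G_j-g_*|\le2x_j$. By \eqref{eq:regular},
$$\lm(G_{j+1})\ge\lambda_j(1+t_j)\big(1-2C_0(x_j+\eps_n)\big)\ge\lambda_j(1+s_j)=\lambda_{j+1}.$$
By \eqref{eq:energy}, $H(G_{j+1})\le H(G_j)+Ct_j\lambda_j-cx_j^2+C\eps_n^2$, and Young's inequality gives \eqref{eq:induction} at time $j+1$. This proves the claim. It follows that $\sum_jt_j^2\le C\lambda$, and we conclude by \eqref{eq:control} and \eqref{eq:change}.
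\end{proof}

\subsection{The linear stage}

\begin{lemma}\label{lem:linear}
Let $\ell\ge1$ and $1\le N\le2n^2$. Suppose that $D(G_\ell)\le e^{-14w}$ and $\lm(G_\ell)\ge e^{-16w}$. Given the first $\ell$ layers, the event $\Delta(G_{\ell+N})\ge e^{-19w}$ has probability at least $e^{-c_*N/n-2w}$.
\end{lemma}

\begin{proof}
We count time from layer $\ell$, and write $\xi_\alpha^t$ for the feature vectors. If $C_b>0$, we take the base point $o_0=\xi_1^0$. In that case only the vectors $e=e_\alpha-e_\beta$ matter in the definition of $\Delta$, because $G\succeq C_b\one$. If $C_b=0$, then $o_0=0$ and we consider all the vectors $e$ in that definition.

Put $\delta_\alpha^t=\xi_\alpha^t-o_t$, so that $|\delta_\alpha^0|\le e^{-7w}$. For $e=(e(\alpha))_\alpha$ as above, put $\delta_e^t=\sum_\alpha e(\alpha)\delta_\alpha^t$. Then $(0,\delta_e^t)=\sum_\alpha e(\alpha)\tilde\xi_\alpha^t$. Hence $e^\top G_{\ell+t}e=|\delta_e^t|^2$, and $(0,\delta_e^0)$ is at distance at least $\lm(G_\ell)^{1/2}\ge e^{-8w}$ from the span of $\tilde o_0$.

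Let $z=W_1\tilde o_0$. We require that $\max_j|z_j|\le\log n$, and that the event of Lemma \ref{lem:confine} holds for the layers $2,\dots,N$. This has probability at least $\frac12e^{-c_*N/n-w}$, and it depends only on $z,W_2,\dots,W_N$. We have
$$A_{0,N}\delta_e^0=B\,W_1(0,\delta_e^0),\qquad B:=\sqrt{C_W/n}\,A_{1,N}\,\mathrm{diag}(\sigma'(z)),\qquad|B|\ge e^{-w-C\log^2n}.$$
Given $z,W_2,\dots,W_N$, the vector $W_1(0,\delta_e^0)$ is Gaussian with covariance at least $e^{-16w}\Id$. Projecting on a top singular vector of $B$, we see that $|A_{0,N}\delta_e^0|<|B|e^{-8w}/n$ has conditional probability at most $1/n$. Finally, $\max_t|W_t|\le n$ outside an event of probability $e^{-cn^2}$. Thus, with probability at least $e^{-c_*N/n-2w}$, the second derivatives of all the maps $\mathcal F_t$ are bounded by $n^2$, and
$$|A_{0,N}\delta_e^0|\ge e^{-9w-o(w)}\ \text{ for all }e,\qquad|A_{s,t}|\le ne^w\ \text{ for all }0\le s\le t\le N.$$
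On this event Taylor's formula gives
$$\delta_\alpha^t=A_{0,t}\delta_\alpha^0+\sum_{s=1}^tA_{s,t}R_s,\qquad|R_s|\le n^2|\delta_\alpha^{s-1}|^2.$$
By induction on $t$, we get $|\delta_\alpha^t|\le2ne^{-6w}$, and the sum has norm at most $8n^7e^{-11w}$. Therefore $|\delta_e^N|\ge e^{-9w-o(w)}$ for all $e$, which proves the lemma.
\end{proof}

\subsection{Proof of Proposition \ref{prop:survive}}

Take $\lambda$ from Lemma \ref{lem:up}, with $\eps/2$ in place of $\eps$. Passing to subsequences, we may treat three ranges of $N$ separately.

If $N\le n^{0.9}$, we apply Lemma \ref{lem:up} with $T=N$.

If $n^{0.9}<N\le2n^2$, let $T=\lfloor n^{0.8}\rfloor$. We use Lemma \ref{lem:down} for $T$ layers and Lemma \ref{lem:linear} for the next $N-2T-1$ layers. By Lemma \ref{lem:eig}(c), one more layer gives $\lm\ge e^{-Cw}$ with probability at least $e^{-Cw}$. Since $w^2=o(T)$, Lemma \ref{lem:up} applies to the last $T$ layers. Altogether
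$$\inf_{h\succeq\lambda_0\Id}P_h(G_N\in\K_{\delta,\lambda})\ge e^{-c_*N/n-\eps n/2-o(n)}\ge e^{-c_*N/n-\eps n},$$
uniformly over this range of $N$.

If $N>2n^2$, we split $[0,N]$ into at most $N/n^2$ blocks with lengths in $[n^2,2n^2]$. We apply the previous bound to each block, with $\min(\lambda_0,\lambda)$ in place of $\lambda_0$. This gives the lower bound $e^{-(c_*+\eps)N/n}$.\qed

\end{document}
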